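# Residuals Accumulate at Most Logarithmically in Rescaled Block-Iterative EMML and SMART for Consistent Systems, in Any Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $P\ge0$ and $y>0$, and suppose that $y=Px$ has a nonnegative solution. Byrne proved that the rescaled block-iterative algorithms RBI-EMML and RBI-SMART converge from any positive starting vector, for any partition of the equations into cyclically visited subsets. His proof bounds the sum of the block residuals over $n$ steps by $O(\sqrt n)$. We improve this to $O(\log n)$, for any $n$ steps, even when the subsets overlap, change, and are visited in an arbitrary order. Hence only $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps have a residual of size $\varepsilon$ or more. Both orders are best possible.**

**If every equation is used infinitely often, the error after $n$ sweeps is $O(1/n)$, and there are exactly two cases. If some solution is strictly positive, the residuals are $p$th-power summable for every $p>0$. Otherwise they are $p$th-power summable precisely for $p>1$. The constants depend on the system and the starting vector and are not explicit, but they do not depend on the subsets or their order.**

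***Index Terms*—Block-iterative methods, EM algorithm, rate of convergence, unrestricted ordering.**

## I. Introduction and Background

In [1], Byrne showed that the expectation maximization maximum likelihood algorithm (EMML) has a rescaled block-iterative version, RBI-EMML, that converges on consistent data for every partition of the equations. This removed the subset balance needed for the ordered subset method of Hudson and Larkin [2]. He proved the same for RBI-SMART, the corresponding version of the simultaneous multiplicative algebraic reconstruction technique. His improvement inequality shows that the residuals met along the way are square summable. So their sum over $n$ steps is $O(\sqrt n)$, and $O(\varepsilon^{-2})$ of them exceed $\varepsilon$.

For related entropy methods, convergence in unrestricted order is known [3]–[5]. Geometric rates for dual ascent and Bregman projection methods were obtained by Luo and Tseng [6] and by Kostic and Salzo [7]. In the entropy setting these rates assume a strictly positive solution and a rule for choosing the next block. Sinkhorn's algorithm is the case of RBI-EMML in which two subsets prescribe the row and column sums of a table. For it, Wang [8] recently obtained the sharp rate $O(1/k)$ without a positive solution.

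The result closest to ours is due to Güntürk and Thao [9]. They show that relaxed *orthogonal* projections onto finitely many subspaces of a Euclidean space, applied in any order, have steps that are $p$th-power summable for every $p>0$.

This leaves two questions. 1) How much residual can the multiplicative algorithms accumulate when the order is arbitrary? 2) Can a poor order produce more large residuals than a cyclic one, by more than a constant factor? A rate per sweep does not settle either question, since a sweep may be arbitrarily long. Linearization at the limit does not settle them either. When the data force some pixels to vanish, the metric degenerates, and different pixels may become small on different scales.

We find that 1) the accumulation is at most logarithmic, and 2) in the worst case a poor order costs exactly one logarithmic factor. We treat only the consistent case. The algorithms and results are described first. We then deduce the theorems from three lemmas, whose proofs are in the Appendix.

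## II. Overview: The Algorithms and the Results

### A. The Algorithms

Let $P\ge0$ be $I$ by $J$, and let $y>0$ and $x^0>0$. A *solution* is a vector $x\ge0$ with $Px=y$, and we assume throughout that one exists. The columns of $P$ need not be normalized. For a nonempty set $S$ of equations put $m(S)=\max_j\sum_{i\in S}P_{ij}$.

Fix $\gamma_->0$. A *schedule* is any sequence of nonempty subsets $S_k$ and numbers $\gamma_k$ with $\gamma_-\le\gamma_k\le1/m(S_k)$. Step $k$ is either

$$x_j^{k+1}=x_j^k\Big[1+\gamma_k\sum_{i\in S_k}P_{ij}\Big(\frac{y_i}{(Px^k)_i}-1\Big)\Big]\tag{1}$$

or

$$x_j^{k+1}=x_j^k\exp\Big[\gamma_k\sum_{i\in S_k}P_{ij}\log\frac{y_i}{(Px^k)_i}\Big].\tag{2}$$

With $\gamma_k=1/m(S_k)$, which is automatically bounded below, these are RBI-EMML and RBI-SMART. The *residual* at step $k$ is

$$R_k=\max_{i\in S_k}|y_i-(Px^k)_i|,$$

and we put $D(s,t)=\sum_{s\le k<t}R_k^2$.

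We write $|\cdot|$ for the maximum norm and take logarithms of vectors entrywise. The positive constants $c$ and $C$ may change from line to line. Unless otherwise stated, **they depend only on $P,y,x^0,\gamma_-$, and not on the schedule**.

### B. The Improvement Inequality

Let $W_k$ be diagonal, with entries $\gamma_k/(Px^k)_i$ for $i\in S_k$ and zero otherwise. Put $\lambda^k=W_k(y-Px^k)$. By concavity of the logarithm, both updates satisfy

$$\gamma_k\sum_{i\in S_k}P_{ij}\log\frac{y_i}{(Px^k)_i}\le\log\frac{x_j^{k+1}}{x_j^k}\le\log\big(1+(P^T\lambda^k)_j\big).\tag{3}$$

Let $KL(a,b)=\sum_j[a_j\log(a_j/b_j)+b_j-a_j]$.

**Lemma 1 (Byrne [1]):** If $x\ge0$ satisfies the equations in $S_k$, then

$$KL(x,x^k)-KL(x,x^{k+1})\ge\gamma_k\sum_{i\in S_k}KL\big(y_i,(Px^k)_i\big).$$

Indeed, the left side is $\sum_jx_j\log(x_j^{k+1}/x_j^k)+\sum_j(x_j^k-x_j^{k+1})$, and (3) bounds both sums.

Fix a solution $x^*$ of maximal support $J_+$. By convexity, every solution vanishes off $J_+$. Since $KL(x^*,x^k)\le KL(x^*,x^0)$, we have

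$$|x^k|\le C,\qquad x_j^k\ge c\quad(j\in J_+),\qquad c\le(Px^k)_i\le C.\tag{4}$$

The right side in Lemma 1 is therefore at least $cR_k^2$, and $D(0,\infty)\le C$. From (3) and (4) we also get

$$\log x^{k+1}-\log x^k=P^T\lambda^k+\pi^k,\qquad |\pi^k|\le CR_k^2,\qquad cR_k\le|\lambda^k|\le CR_k.\tag{5}$$

In particular, one step changes $x$ and $\log x$ by at most $CR_k$.

### C. The Results

**Theorem 1:** Suppose that a solution exists. The following hold for every schedule.

(a) For every set $\mathcal N$ of $n\ge1$ steps,
$$\sum_{k\in\mathcal N}R_k\le C\log(n+1).$$

(b) For $0<\varepsilon\le1/2$, at most $C\varepsilon^{-1}\log(1/\varepsilon)$ steps have $R_k\ge\varepsilon$.

(c) For every $K$,
$$c\,|\log x^K|-C\le\sum_{k<K}R_k\le C\big(1+|\log x^K|\big).$$

By (c), the smallest pixel of the current image determines the accumulated residual up to constants, whatever route was taken. By (b), any procedure that keeps selecting a subset with residual at least $\varepsilon$ reaches $|Px-y|<\varepsilon$ within $O(\varepsilon^{-1}\log(1/\varepsilon))$ updates.

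The first *sweep* is the shortest initial run of steps that uses every equation. The next sweep begins where it ends, and so on. Let $n(k)$ be the number of sweeps completed on reaching $x^k$.

**Theorem 2:** Suppose that a solution exists and that the schedule uses every equation infinitely often. Then $x^k$ converges to a solution $x^\infty$, and
$$|x^k-x^\infty|\le C/(n(k)+1).$$

(a) If some solution is strictly positive, then $|x^k-x^\infty|\le Ce^{-c\,n(k)}$. Moreover $\sum_kR_k^p\le C_p$ for every $p>0$, with $C_p$ independent of the schedule.

(b) If no solution is strictly positive, then $\sum_{k<K}R_k\ge c\log(n(K)+1)-C$. Moreover $\sum_kR_k^p$ is finite for $p>1$ and infinite for $0<p\le1$.

Theorem 2 contains the convergence theorem of [1]. For a fixed cyclic schedule in case (b), the accumulated residual has exact order $\log K$. So Theorem 1(a) is sharp for *every* consistent system without a positive solution, and the error for such a schedule is not $o(1/k)$. Section VI shows that Theorem 1(b) is sharp.

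## III. Large and Small Pixels

Our first lemma says that the iterates cannot travel far while making little improvement. Estimates of this kind for orthogonal projections were studied by Kirchheim, Kopecká and Müller [10].

**Lemma 2:** For $s\le t$, we have $|x^t-x^s|\le C\,D(s,t)^{1/2}$.

Next we consider periods in which the large pixels are nearly constant. Let $\eta\le1/3$ and $\delta_0$ be small positive constants. Given $B\supseteq J_+$, let $N$ be its complement and put $b_k=\max_{j\in N}x_j^k$, with $b_k=0$ if $N$ is empty. A finite interval $[s,t]$ of indices is a *window for $B$* if, on that interval,

- each $\log x_j^k$ with $j\in B$, and each $\log(Px^k)_i$, has oscillation at most $\eta$;
- $b_k\le\delta_0$, and $b_k\le2x_j^k$ for all $j\in B$.

Subintervals of windows are windows. Sums over a window run over $s\le k<t$.

In a window the iteration splits into a part of bounded length and a part that is no larger, up to a constant, than the small pixels.

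**Lemma 3:** Let $\eta$ and $\delta_0$ be small enough. In every window there are vectors $\hat x^k$, vanishing on $N$, for which

$$d^k=x^k-\hat x^k,\quad\mu^k=-W_kPd^k,\quad\hat\lambda^k=\lambda^k-\mu^k,\quad q^k=P^T\hat\lambda^k+\pi^k$$

have the following properties.

(a) For every solution $x'$,
$$\sum_k(|\hat\lambda^k|+|q^k|)\le C\Big(\max_{j\in B}|1-x'_j/x_j^s|+D(s,t)\Big).$$
In particular, taking $x'=x^*$, the sum is at most $C$.

(b) $b_k\le|d^k|\le Cb_s$ and $\sum_k|\mu^k|^2\le Cb_s$.

(c) With $z_j=\max_{s\le k\le t}x_j^k$,
$$|\hat x_j^{k+1}-\hat x_j^k|\le z_j|q^k|,\qquad|d^{k+1}-d^k|\le C(|\mu^k|+b_s|q^k|).$$

The small pixels can make only boundedly many moves of their own size.

**Lemma 4:** For each $\kappa>0$ there is $C_\kappa$, independent of the schedule and the window, such that a window with $b_s>0$ contains at most $C_\kappa$ nonoverlapping intervals $[s',t']$ with $|x_N^{t'}-x_N^{s'}|\ge\kappa b_s$.

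We fix $\eta$ and $\delta_0$ as in Lemma 3. By (4) we may also assume that $\delta_0\le x_j^k$ for $j\in J_+$ and $\delta_0\sum_jP_{ij}\le(Px^k)_i$, for all $i$ and $k$.

## IV. The Logarithmic Bound

We now prove Theorem 1. By (5) and Lemma 3(b), there is $C_1\ge1$ such that $R_k\le C|\hat\lambda^k|+C_1b_s$ in every window. Fix $\delta\in(0,1]$. No constant below depends on $\delta$. Put

$$M(s,t)=\sum_{s\le k<t}(R_k-C_1\delta)_+.$$

By Lemma 3(a),

$$M(s,t)\le C\quad\text{in every window with }b_s\le\delta.\tag{6}$$

Let $x_{(r)}$ be the $r$th largest entry of $x$, and put $h_r(k)=\log\max\{\delta,x^k_{(r)}\}$. Our potential is a weighted sum of these sorted values. Voráček and Werner [11] used a weighted sum of sorted values for coordinate descent on a maximum of affine functions, and we borrow that idea.

### A. The Bound in a Window

We claim that there are constants $A_r\ge0$ such that, with $\Psi_l=\sum_{r>l}A_rh_r$, every window with $l$ elements in $B$ satisfies

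$$M(s,t)\le C+\Psi_l(s)-\Psi_l(t).\tag{7}$$

For $l=J$ this is (6). Let $l<J$ and assume the claim for $l+1$. The definition of a window gives

$$b_k/2\le x^k_{(l+1)}\le b_k.\tag{8}$$

Subdivide the window, starting from $s_0=s$. If $b_{s_n}\le\delta$, call $[s_n,t]$ the terminal piece and stop. Otherwise let $[s_n,t_n]\subseteq[s_n,t]$ be the longest interval on which

$$|x_N^k-x_N^{s_n}|\le\eta b_{s_n}/4,$$

and call it a regular piece. If $t_n<t$, continue with $s_{n+1}=t_n+1$.

If $j\in N$ attains $b_{s_n}$, the regular piece is a window for $B\cup\{j\}$. So the induction hypothesis applies to it.

On each connecting step, $M$ and the change in $\Psi_{l+1}$ are bounded, by (5). The same holds on the terminal piece, by (6) and because $b_k\le C\delta$ there. If there are $n_*$ regular pieces, summing gives

$$M(s,t)\le C(1+n_*)+\Psi_{l+1}(s)-\Psi_{l+1}(t).\tag{9}$$

To bound $n_*$, group the regular pieces by the dyadic interval $(2^{-m-1},2^{-m}]$ containing $b_{s_n}$. Whenever $s_{n+1}$ is defined, $x_N$ moves by more than $\eta b_{s_n}/4$ between $s_n$ and $s_{n+1}$. Apply Lemma 4, with $\kappa=\eta/8$, to the window running from the first member of a group to $t$. It shows that each group has at most $C$ members.

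Lemma 3(b), applied to $[s,t]$ and to $[s_n,t]$, gives $\max\{\delta,b_t/C\}\le b_{s_n}\le Cb_s$ for every regular piece. Together with (8), it also gives $h_{l+1}(s)-h_{l+1}(t)\ge-C$. Counting dyadic intervals and using (8), we obtain constants $C',C''$ with

$$n_*\le C'+C''\big(h_{l+1}(s)-h_{l+1}(t)\big).$$

Substitution in (9) defines $A_{l+1}$ and proves (7).

### B. The Bound for the Whole Sequence

By Lemma 2 and $D(0,\infty)\le C$, we can cut $[0,K]$ into at most $C$ intervals, joined by single steps, on each of which every $x_j^k$ oscillates by at most $\eta\delta_0/10$. Such an interval $[s,t]$ is a window for $B=\{j:x_j^s\ge\delta_0/2\}$.

If this $B$ has $l$ elements, then $h_1,\dots,h_l$ are bounded on the interval. We may therefore use in (7) the single potential $\Psi_{l_0}$, where $l_0$ is the size of $J_+$. Summing over the intervals and connecting steps gives

$$\sum_{k<K}(R_k-C_1\delta)_+\le C+C\log_+\frac1{\max\{\delta,\min_jx_j^K\}}.\tag{10}$$

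Taking $\delta=1/(n+1)$ proves (a), and taking $\delta=\varepsilon/(2C_1)$ proves (b). Letting $\delta\to0$ proves the upper bound in (c). The lower bound follows by summing (5). ∎

## V. Convergence Sweep by Sweep

We turn to Theorem 2.

### A. The General Rate

Let $\rho_k=|Px^k-y|$, and let $\Delta_k$ be the minimum of $KL(x',x^k)$ over all solutions $x'$. Lemma 1 gives $\Delta_s-\Delta_t\ge cD(s,t)$.

Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining constraints. So there is a solution $x'$ with $|x'-x^k|\le C\rho_k$. Using (4) and the scalar inequality $KL(a,b)\le(a-b)^2/b$, we get

$$\sum_{j\notin J_+}x_j^k\le\Delta_k\le C\rho_k^2+\sum_{j\notin J_+}x_j^k\le C\rho_k.\tag{11}$$

Let $s_n$ now denote the index reached after $n$ sweeps. Every equation is used in the next sweep, so Lemma 2 gives

$$\rho_{s_n}^2\le CD(s_n,s_{n+1})\le C(\Delta_{s_n}-\Delta_{s_{n+1}}).\tag{12}$$

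The sequence $x^k$ is Cauchy by Lemma 2, and its limit is a solution by (12). From (11) and (12) we have $\Delta_{s_{n+1}}\le\Delta_{s_n}-c\Delta_{s_n}^2$. Hence

$$\Delta_{s_n}\le C/(n+1).\tag{13}$$

Let $n\ge2$, and sum (12) over the sweeps starting at $s_{\lfloor n/2\rfloor},\dots,s_{n-1}$. By (13), one of these starting indices, say $s$, has $\rho_s\le C/n$.

For $k\ge s$ we have $|x^k-x^s|\le Cn^{-1/2}$ by Lemma 2, and $x_j^k\le C/n$ off $J_+$ by (11). So, once $n\ge C$, every interval $[s,t]$ is a window for $J_+$. Apply Lemma 3 with a solution $x'$ within $C/n$ of $x^s$. It gives $\sum_k|q^k|\le C/n$ and $|d^k|\le C/n$, and then $|x^t-x^s|\le C/n$ for all $t\ge s$. This proves the rate. For smaller $n$ it follows from (4).

### B. When No Solution Is Positive

By (11) and (13), $|\log x^K|\ge\log(n(K)+1)-C$. Theorem 1(c) gives the stated lower bound. Since $R_k$ is bounded, $\sum R_k^p$ diverges for $p\le1$.

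By Theorem 1(a), the $n$th largest residual is at most $C\log(n+1)/n$. So the series converges for $p>1$.

### C. When Some Solution Is Positive

Now (11) reads $\Delta_k\le C\rho_k^2$, and (12) shows that $\Delta_{s_n}$ decreases geometrically. Lemma 2 gives $|x^k-x^\infty|\le C\Delta_k^{1/2}$.

For summability we use induction on the set of equations, following the idea of [9]. We show that a run $[s,t]$ using only equations from a set $T$ satisfies

$$\sum_{s\le k<t}R_k^p\le C_pD(s,t)^{p/2}.\tag{14}$$

This is trivial for empty $T$. Otherwise cut the run into sweeps of $T$, the last possibly incomplete, and let $D_0,D_1,\dots$ be their values of $D$. Each piece, without its last step, uses a proper subset of $T$. By induction, piece $n$ contributes at most $C_pD_n^{p/2}$.

If there is more than one piece, apply Lemma 1, (11) and (12) to the subsystem $T$. This is permitted because all the entries of $x^k$ are bounded below. It gives $D_n\le Ce^{-cn}D_0$. Summing over $n$ proves (14), and Theorem 2 follows. ∎

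## VI. The Logarithm Cannot Be Avoided

By Theorem 2, a fixed cyclic schedule has only $O(1/\varepsilon)$ steps with $R_k\ge\varepsilon$. Other schedules attain the order in Theorem 1(b).

**Proposition 1:** Consider the system $w=1$, $w+u=1$, $w+v=1$, with starting vector $(w,u,v)=(1,1,1)$. For each $0<\varepsilon<1/72$ there is a schedule of single equations, with $\gamma_k=1$, for which at least $(2\varepsilon)^{-1}\log_{24}(1/(72\varepsilon))$ steps have $R_k>\varepsilon$.

*Proof:* Both (1) and (2) divide the variables in the chosen equation by their sum. We alternate two phases.

In a *descent*, repeat the pair of equations 1, 2 until $u\le\varepsilon$. Each pair increases $1/u$ by one, leaves $v$ unchanged, and meets a residual $u>\varepsilon$. A descent from $u\ge2\varepsilon$ therefore has at least $1/(2\varepsilon)$ such steps. It ends with $u>\varepsilon/2$ and $w=1-u$.

In an *ascent*, repeat the pair 3, 2 until $u\ge2\varepsilon$. One pair gives

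$$v'=\frac v{1-u+v}\le\frac23,\qquad u'=\frac u{1-v'+u}\le3u,\qquad w'=1-u'.$$

It preserves $uv/w$. Since $u\le6\varepsilon\le1/2$ after each pair, $v$ stays above $1/24$ of its value at the start of the ascent. If that value is at least $72\varepsilon$, then $v'\ge3\varepsilon$ and $u'\ge u/(1-\varepsilon)$, so the ascent ends.

We can thus complete at least $\log_{24}(1/(72\varepsilon))$ ascents, each followed by a descent. ∎

## VII. Conclusions

For consistent systems, the square summability behind the convergence of RBI-EMML and RBI-SMART can be replaced by a sharp logarithmic bound that holds for all subsets and all orders. When every equation is used infinitely often, the residuals have a finite sum exactly when a strictly positive solution exists. Our constants come partly from compactness. The results therefore give orders of growth, and do not measure the gain from rescaling on a particular problem.

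## Appendix

### A. Drift, and the Proof of Lemma 2

We use the bound of Stewart and Todd [13], [14]. For a nonempty finite set $T$ of vectors there is $C_T$ such that, for every positive diagonal $Y$ and every $v\in\operatorname{span}T$,

$$|Yv|\le C_T\max_{a\in T}|a\cdot Yv|.\tag{A1}$$

To see this, let $u$ lie in the closure of the set of vectors with the sign pattern of $v$. If $u\perp T$, then $u\cdot v=0$, which forces $u=0$. Compactness, applied to each of the finitely many patterns, gives (A1).

**Lemma A1:** Let $\mathcal A\subset\mathbb R^J$ be finite. For $s\le k\le t$ let $x^k>0$ and $\hat x^k$ be arbitrary vectors, and put $d^k=x^k-\hat x^k$. Let $\tau,\alpha,z_j>0$ and $p_k\ge0$, and put $\Pi=\sum_{s\le k<t}p_k$. Assume that:

1. $\log x^{k+1}-\log x^k$ is within $p_k$ of the span of a set $T_k\subseteq\mathcal A$, and $|a\cdot d^k|,|a\cdot d^{k+1}|\le\tau$ for $a\in T_k$;
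2. $x_j^k\le z_j$ and $|\hat x_j^{k+1}-\hat x_j^k|\le z_jp_k$;
3. $x_j^k\ge z_j/2$ whenever $z_j>\alpha$.

Then $|x_j^t-x_j^s|\le C(\tau+\alpha\Pi)$ whenever $z_j\le\alpha$. Here $C$ depends only on $\mathcal A$.

*Proof:* First suppose that all $z_j\le\alpha$. Use induction on the size of $T=\bigcup T_k$. By the mean value theorem,

$$x^t-x^s=Yv+O(\alpha\Pi),$$

with $Y$ positive diagonal and $v\in\operatorname{span}T$. This settles the case of empty $T$.

Given $a\in T$, apply the induction hypothesis to the run before the first step with $a\in T_k$, and to the run after the last such step. With assumptions 1 and 2, this gives $|a\cdot d^s|,|a\cdot d^t|\le C(\tau+\alpha\Pi)$. Hence $|a\cdot Yv|\le C(\tau+\alpha\Pi)$, and (A1) finishes this case.

For the general case use induction on $J$, for all $\mathcal A$ at once. We may suppose that $z_1=\max_jz_j>\alpha$. If $J=1$ there is then nothing to prove. Cut the run greedily into at most $1+2z_1\Pi/\tau$ pieces, each of which is a single step or has $\sum p_k\le\tau/z_1$.

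Consider one piece. Let $p$ be its sum of the $p_k$, and $T$ its union of the $T_k$. By the first case, $x$ and $d$ oscillate on it by at most $C(\tau+z_1p)$. Consequently $|a\cdot d|\le C\tau$ at both ends for all $a\in T$. For a single step this is assumption 1.

The increment of $\log x$ over the piece is within $p$ of some $v\in\operatorname{span}T$. By assumption 3, $|v_1|\le C(\tau/z_1+p)$. If every vector in $T$ has first entry zero, put $T'=T$. Otherwise choose $a'\in T$ with $a'_1\ne0$ and put

$$T'=\{a'_1a-a_1a':a\in T\}.$$

Then $v-(v_1/a'_1)a'\in\operatorname{span}T'$. In either case the vectors of $T'$ have first entry zero and belong to a finite set determined by $\mathcal A$.

Now delete the first coordinate and regard each piece as one step. The assumptions hold with $C\tau$ in place of $\tau$ and $C(\tau/z_1+p)$ in place of $p_k$. The new total is at most $C(\Pi+\tau/z_1)$. Since $\alpha<z_1$, the induction hypothesis gives the result. ∎

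*Proof of Lemma 2:* If $D=D(s,t)$ is zero, nothing moves. Otherwise apply Lemma A1 with $\hat x^k=x^*$, $z_j=\alpha=C$, $p_k=|\pi^k|$, and $T_k$ the rows of $P$ indexed by $S_k$. By (5) we may take $\tau=CD^{1/2}$, and $\Pi\le CD\le CD^{1/2}$. ∎

### B. The Linearized Iteration

Successive orthogonal projections onto finitely many hyperplanes stay bounded [15], [16]. As a tool, we need a form of this fact that is uniform over diagonal metrics, and we include a proof. It uses weighted Voronoi cells and groups coordinates by scale, in the spirit of Vavasis and Ye [17]. Write $\|v\|_w^2=\sum_jw_jv_j^2$.

**Lemma A2:** Let $\beta$ be any positive function on $Q=[-1,1]^n$. There is a finite $G\subset Q$ with the following property. For every $w>0$ there are a nonempty $G_w\subseteq G$ and real offsets $c_g$ such that, for all $v\in Q$, every $g\in G_w$ minimizing $\|v-g\|_w^2+c_g$ satisfies $|v-g|<\beta(g)$.

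*Proof:* Use induction on $n$, the case $n=0$ being trivial. Normalize $\sum w_j=1$. By compactness, it suffices to find a set $G$ that serves all positive $w$ near a given point $w^0$ of the closed simplex. Let $H$ be the support of $w^0$, let $L$ be its complement, and put $\omega=\min_{j\in H}w_j^0$.

For each $h\in[-1,1]^H$, the induction hypothesis for $\beta(h,\cdot)$ gives a finite set $G^h\subset[-1,1]^L$. Put $\beta_h=\min_{l\in G^h}\beta(h,l)$. Cover $[-1,1]^H$ by finitely many of the open cubes with center $h$ and radius $\sqrt\omega\,\beta_h/4$. Let $G$ consist of the pairs $(h,l)$ with $h$ one of these centers and $l\in G^h$.

For $w$ near $w^0$ we have $w_j\ge\omega/2$ on $H$, and $4\sum_{j\in L}w_j<\omega\beta_h^2/8$ for each center. For each center take the subset of $G^h$ and the offsets $c_{h,l}$ supplied for $w_L$, shifted so that $\min_lc_{h,l}=0$. Give $(h,l)$ the offset $c_{h,l}-\omega\beta_h^2/4$.

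For $v\in Q$, a cube containing $v_H$ supplies a pair whose value is below $\omega\beta_h^2(1/16+1/8-1/4)<0$. So every minimizing pair $(h,l)$ has $(\omega/2)|v_H-h|^2<\omega\beta_h^2/4$, and hence $|v_H-h|<\beta(h,l)$. Its component $l$ minimizes the problem on $L$ belonging to $h$, so $|v_L-l|<\beta(h,l)$ as well. ∎

**Lemma A3:** Let $\mathcal A$ be a finite set of nonzero vectors. For every positive diagonal $Z$ there is a seminorm $V\le C|\cdot|$, with $C$ depending only on $\mathcal A$, such that

$$V(\xi+\nu a)\le V(\xi)-|\nu|\quad\text{whenever }a\in\mathcal A\text{ and }a^TZ(\xi+\nu a)=0.$$

*Proof:* Put $\beta(0)=1/2$. For $g\ne0$ choose $\beta(g)\le|g|$ so small that $|v-g|<\beta(g)$ implies $|a\cdot(v-g)|<|a\cdot g|/2$ for all $a\in\mathcal A$ with $a\cdot g\ne0$. Take $G$ from Lemma A2. Choose $\tau>0$ so that every nonzero $|a\cdot g|$, with $a\in\mathcal A$ and $g\in G$, is at least $2\tau$.

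Given $Z$, use the weights $w_j=1/Z_{jj}$. The only possible minimizer at $v=0$ is $g=0$. The points of $\mathbb R^n$ at which $g=0$ is a minimizer form the polyhedron

$$\mathcal K=\{v:\ 2g^TZ^{-1}v\le\|g\|_w^2+c_g-c_0\ \text{ for all }g\in G_w\}.$$

It contains $0$, and its points in $Q$ have norm below $1/2$. By convexity $\mathcal K\subset Q$.

We claim that $\mathcal K$ is invariant under the maps

$$v\mapsto v'=v+\frac{\sigma-a\cdot v}{a^TZa}Za,\qquad a\in\mathcal A,\quad\sigma=\pm\tau.$$

If not, take $v\in\mathcal K$ with $v'\notin\mathcal K$, and let $v''$ be the last point of $\mathcal K$ on the segment from $v$ to $v'$. Some constraint $g$ is tight at $v''$ and increases along the segment, so $(a\cdot g)(\sigma-a\cdot v'')>0$. But $g$ is a minimizer at $v''$. Thus $a\cdot v''$ has the sign of $a\cdot g$ and modulus above $\tau$, a contradiction.

The set $U$ of points reachable from $0$ by these maps is therefore contained in $Q$, and it is symmetric. Put $V(\xi)=\tau^{-1}\sup_{v\in U}v\cdot\xi$. For $\nu$ as in the statement,

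$$v'\cdot\xi=v\cdot(\xi+\nu a)-\sigma\nu.$$

Choose $\sigma$ opposite in sign to $\nu$ and take the supremum over $v\in U$. ∎

We now pass from single equations to blocks. Let $P_B$ consist of the columns of $P$ indexed by $B$.

**Lemma A4:** There are $\eta\in(0,1/3]$ and $C$, depending only on $P$, for which the following holds. Let $z\in\mathbb R^J$ be positive and $Z=\operatorname{diag}(z_B)$. For $s\le k<t$, let $Z_k$ be diagonal and entrywise within a factor $e^\eta$ of $Z$. Let $W_k$ be as in Section II-B, with any vector entrywise within a factor $e^\eta$ of $Pz$ in place of $Px^k$.

(a) If $e^{k+1}=e^k+Z_k(P_B^T\nu^k+p^k)$ and $\nu^k=-W_kP_Be^k$, then
$$\sum_k|\nu^k|\le C\Big(|Z^{-1}e^s|+\sum_k|p^k|\Big).$$

(b) If $\zeta^s=0$ and $\zeta^{k+1}=\zeta^k-P_B^TW_k(P_BZ_k\zeta^k+f^k)$, then
$$|Z\zeta^t|\le C\max_{s\le k<t}|f^k|.$$

*Proof:* We first add variables that make the rows of each block orthogonal. For a nonempty subset $S$, let $\Gamma$ be the $S\times S$ submatrix of $P_BZP_B^T$, and put $\Lambda=m(S)\operatorname{diag}((Pz)_S)$. The entries of $\Gamma$ are nonnegative, and $\sum_l\Gamma_{il}\le\Lambda_{ii}$. With $\mathbf 1_i$ the unit vectors,

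$$\Lambda-\Gamma=\sum_{i<l}\Gamma_{il}(\mathbf 1_i-\mathbf 1_l)(\mathbf 1_i-\mathbf 1_l)^T+\sum_i\Big(\Lambda_{ii}-\sum_l\Gamma_{il}\Big)\mathbf 1_i\mathbf 1_i^T.$$

Dropping zero terms, write this as $F_SY_SF_S^T$, with $Y_S$ positive diagonal. The matrix $F_S$ comes from a finite list independent of $z$.

For each $S$ introduce separate auxiliary coordinates with weights $Y_S$. For $i\in S$, extend row $i$ of $P_B$ by row $i$ of $F_S$ in these coordinates, and by zeros in the others. The weighted Gram matrix of these rows is $\Lambda$, so they are nonzero and orthogonal.

Apply Lemma A3 to all the extended rows together with the auxiliary unit vectors. Starting at $(\xi,0)$, take the steps of that lemma for the rows of $S$, and then those that reset the auxiliary coordinates to zero. Writing $V(\xi)$ for $V(\xi,0)$, we obtain

$$V(\xi+P_B^T\bar\nu)\le V(\xi)-|\bar\nu|,\qquad\bar\nu_i=-\gamma\frac{(P_BZ\xi)_i}{(Pz)_i}\quad(i\in S),\tag{A2}$$

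where $\bar\nu$ vanishes off $S$ and $\gamma=1/m(S)$. By convexity, (A2) holds for $0\le\gamma\le1/m(S)$.

For (a), put $\xi^k=Z^{-1}e^k$, and let $\bar\nu^k$ be the vector in (A2) for $\xi^k,S_k,\gamma_k$. Then $|\nu^k|\le2|\bar\nu^k|$ and

$$\xi^{k+1}=\xi^k+P_B^T\bar\nu^k+O(\eta|\bar\nu^k|+|p^k|).$$

For small $\eta$ it follows that $V(\xi^{k+1})\le V(\xi^k)-\frac12|\bar\nu^k|+C|p^k|$. Summing proves (a).

For (b), put $M_k=\mathrm{Id}-Z_kP_B^TW_kP_B$. For every vector $e$,

$$e\cdot\zeta^t=-\sum_kf^k\cdot W_kP_BM_{k+1}\cdots M_{t-1}e.$$

Apply (a) with the steps in reverse order and $p^k=0$. The right side is then at most $C|Z^{-1}e|\max_k|f^k|$ in modulus. Take $e=Z\mathbf 1_j$. ∎

### C. Proof of Lemma 3

For $j\in B$, let $\phi_j$ equal the exponential on the smallest interval containing all $\log x_j^k$, $s\le k\le t$, and continue it by its tangent lines. Then $\phi_j'$ is everywhere within a factor $e^\eta$ of each $x_j^k$. Both $\phi_j$ and $\phi_j'$ have Lipschitz constant at most $z_j$. Define

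$$\hat u^s=\log x_B^s,\qquad\hat x_B^k=\phi(\hat u^k),\qquad\hat x_N^k=0,\qquad\hat u^{k+1}=\hat u^k+q_B^k.$$

Note that $\hat\lambda^k=W_k(y-P\hat x^k)$. We use Lemma A4 with reference vector $x^s$.

Every solution $x'$ vanishes on $N$. So $e^k=\hat x_B^k-x'_B$ satisfies the recursion in Lemma A4(a), with $\nu^k=\hat\lambda^k$, $p^k=\pi_B^k$, and $Z_k$ given by the mean value theorem. This proves (a).

Next put $\zeta^k=\log x_B^k-\hat u^k$ and $\bar b_k=\max_{s\le l\le k}b_l$. We have $\zeta^{k+1}=\zeta^k+P_B^T\mu^k$ and $d_B^k=\phi(\hat u^k+\zeta^k)-\phi(\hat u^k)$. By the mean value theorem, Lemma A4(b) applies with $f^k=P_Nx_N^k$. It gives

$$x_j^s|\zeta_j^{k+1}|\le C\bar b_k\quad(j\in B),\qquad|d^k|+|\mu^k|\le C\bar b_k.\tag{A3}$$

These constants do not depend on $\delta_0$. Choose $\delta_0$ so small that (A3) implies $|P^T\mu^k|\le1/3$.

Consider the energy

$$E_k=\sum_{j\in B}\int_0^{\zeta_j^k}\big[\phi_j(\hat u_j^k+v)-\phi_j(\hat u_j^k)\big]dv+\sum_{j\in N}x_j^k.$$

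It satisfies $E_k\ge b_k$ and $E_s\le Jb_s$. We carry out step $k$ in two stages.

First add $P^T\mu^k$ to $(\zeta,\log x_N)$, holding $\hat u$ fixed. The gradient of the energy in these variables is $d^k$. Along the move its Hessian is diagonal, with entries at most $\frac32x_j^k$. By the Cauchy inequality and $\gamma_km(S_k)\le1$,

$$\sum_jx_j^k(P^T\mu^k)_j^2\le\sum_{i\in S_k}\frac{(\mu_i^k)^2}{(W_k)_{ii}}=-d^k\cdot P^T\mu^k.$$

The energy thus falls by at least a quarter of the middle sum, and hence by at least $c|\mu^k|^2$.

Then add $q^k$ to $(\hat u,\log x_N)$, holding $\zeta=\zeta^{k+1}$ fixed. The derivative in $\hat u_j$ has modulus at most $z_j|\zeta_j^{k+1}|\le C\bar b_k$. The derivative in $\log x_j$, for $j\in N$, is at most $Cb_k$, since $|q^k|\le C$. Therefore

$$E_{k+1}\le E_k-c|\mu^k|^2+C\bar b_k|q^k|.\tag{A4}$$

The running maximum of $E$ thus grows by a factor of at most $1+C|q^k|$ at step $k$. By (a), $\bar b_k\le CE_s\le Cb_s$. Now (A3) and the sum of (A4) give (b).

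The first inequality in (c) is the Lipschitz bound for $\phi_j$. For the second, the first stage changes $d$ by at most $C|\mu^k|$. In the second stage the derivative of $d_j$, for $j\in B$, is $\phi_j'(\hat u_j+\zeta_j)-\phi_j'(\hat u_j)$. Its modulus is at most $z_j|\zeta_j|\le Cb_s$. For $j\in N$ the derivative is also at most $Cb_s$. ∎

### D. Proof of Lemma 4

By (5), $\log x^{k+1}-\log x^k=P^T\mu^k+q^k$. Fix $\theta\in(0,1)$, and call step $k$ *quiet* if $|\mu^k|\le\theta b_s$ and $|q^k|\le\theta$.

For a quiet step, let $T_k$ be the rows indexed by $S_k$ and put $p_k=|q^k|$. The definition of $\mu^k$ and Lemma 3(c) give $|a\cdot d^k|,|a\cdot d^{k+1}|\le C\theta b_s$ for $a\in T_k$. For any other step, let $T_k$ be empty and put $p_k=|q^k|+|P^T\mu^k|$.

By Lemma 3(b), the steps with $|\mu^k|>\theta b_s$ have $\sum|\mu^k|\le C/\theta$. The remaining nonquiet steps have $|\mu^k|\le b_s|q^k|$. With Lemma 3(a), this gives $\sum_kp_k\le C/\theta$ over the whole window.

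Apply Lemma A1 with the $z_j$ of Lemma 3, with $\tau=C\theta b_s$, and with $\alpha=Cb_s$ large enough that $z_j\le\alpha$ on $N$. On every subinterval we get

$$|x_N^{t'}-x_N^{s'}|\le C_2b_s\Big(\theta+\sum_{s'\le k<t'}p_k\Big),$$

with $C_2$ independent of $\theta$. Take $\theta=\min\{1/2,\kappa/(2C_2)\}$. Each interval counted in Lemma 4 then has $\sum p_k\ge\theta$, so there are at most $C/\theta^2$ of them. ∎
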